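\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\adom}[1]{\mathrm{adom}(#1)}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\schema}[1]{\mathbf{#1}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\old}{\mathsf{old}}

\begin{document}

\title{Homomorphism preservation for object-creating queries
and a characterization of plain SO-tgds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set of object-creating conjunctive queries can be read as a
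schema mapping, namely as a plain second-order tuple-generating
dependency (plain SO-tgd). Transformations written in SQL or in ILOG with
negation are more general, since they create objects under arbitrary
first-order conditions. We determine exactly when such conditions can be
avoided.

We prove that a nonrecursive object-creating program with first-order
rule bodies, without constants or built-in order, is logically equivalent
to a plain SO-tgd if and only if it is preserved under homomorphisms.
All instances are finite, and the SO-tgd can be computed from the program.
The case without object creation is Rossman's homomorphism preservation
theorem. It follows that plain SO-tgds define precisely the schema
mappings that are closed under target homomorphisms, reflect source
homomorphisms, and have universal solutions computed by such a program.
Both results fail if programs may use a linear order, even when their
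output does not depend on the order up to isomorphism.
\end{abstract}

\section{Introduction}

An object-creating conjunctive query (oCQ) is a conjunctive query whose
head may contain Skolem terms. Bonifati, Nutt, Torlone and Van den
Bussche \cite{bntv} compare two readings of such a rule. As a query, it
belongs to the language ILOG \cite{ilog}, and the terms are new object
identifiers (oids). As a schema mapping, it is a plain SO-tgd
\cite{sotgd,plain}, and the function symbols are existentially quantified.
For rules with a single function term, they characterize equivalence
under both readings.

Both readings remain meaningful when rule bodies contain negation. Plain
SO-tgds, however, have conjunctive bodies, and their theory of composition
and inversion \cite{plain} is developed for that case. So it is natural to
ask which programs with negation define a plain SO-tgd.

Consider a source relation $\rel{Cable}(x,y)$ between devices. The
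following program creates two ports for every connection, regardless of
the direction in which it was recorded:
\begin{align*}
\rel{Wire}(x,p(x,y),y,p(y,x)) &\gets
  (\rel{Cable}(x,y)\lor\rel{Cable}(y,x))\land x\neq y\\
\rel{Wire}(x,l(x),x,r(x)) &\gets \rel{Cable}(x,x)\\
\rel{Wire}(x,r(x),x,l(x)) &\gets \rel{Cable}(x,x).
\end{align*}
The inequality cannot be deleted, as a loopback cable would then give a
port wired to itself. Still, the program defines the same schema mapping as
\begin{align*}
\rel{Wire}(x,f(x,y),y,g(x,y)) &\gets \rel{Cable}(x,y)\\
\rel{Wire}(y,g(x,y),x,f(x,y)) &\gets \rel{Cable}(x,y).
\end{align*}
The second program creates different objects. To send the objects of the
first program to those of the second, one has to choose a direction for
every connection.

There is a clear necessary condition for such a rewriting to exist. Every
homomorphism between two source instances must extend to a homomorphism
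between the results. We then say that the program is \emph{preserved under
homomorphisms}. Our main theorem states that this condition is also
sufficient.

For programs without function symbols, this is the theorem of Rossman
\cite{rossman} that a first-order query preserved under homomorphisms on
finite instances is a union of conjunctive queries. That theorem cannot be
applied rule by rule. In the example, the program is preserved but its
first body is not. In general, preservation only says that \emph{some} map
between the created objects exists. The map need not respect Skolem terms,
and it may be chosen separately for each homomorphism. From these unrelated
maps we must extract a single finite set of function symbols and rules.

The theorem also bears on the structural characterization of
schema-mapping languages. Ten Cate and Kolaitis \cite{tck} characterized
several classes of source-to-target tgds by properties such as closure
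under target homomorphisms and the existence of universal solutions.
Arenas et al.\ \cite{plain} studied such properties for plain SO-tgds, but
we know of no earlier list of properties that characterizes this language.

Our contributions are the following. Throughout, instances are finite, and
a \emph{first-order program} is a finite set of nonrecursive rules with
Skolem terms in the heads and first-order bodies, without constants or
built-in order.
\begin{enumerate}
\item A first-order program is preserved under homomorphisms if and only
if it is logically equivalent to a finite set of oCQs. The translation is
effective (Theorem~\ref{thm:main}).
\item A schema mapping is definable by a plain SO-tgd if and only if it is
closed under target homomorphisms, reflects source homomorphisms, and has
universal solutions computed by a first-order program
(Theorem~\ref{thm:char}).
\item If a first-order program computes universal solutions for a mapping
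given by source-to-target tgds and target tgds, then some plain SO-tgd gives
the same certain answers to conjunctive queries
(Corollary~\ref{cor:target}).
\item The first two results fail in the presence of a linear order, even
for programs whose result is independent of the order up to
oid-isomorphism (Theorem~\ref{thm:order}).
\end{enumerate}

Section~\ref{sec:app} describes where programs with negation arise, and
Section~\ref{sec:prelim} fixes the definitions. The main theorem is proved
in Section~\ref{sec:main}, using a Ramsey theorem of Hubi\v{c}ka and
Ne\v{s}et\v{r}il \cite{hn}. Section~\ref{sec:mappings} contains the results
on schema mappings. Related work and remaining questions are collected in
Section~\ref{sec:discussion}.

\section{Applications of object creation with negation}
\label{sec:app}

A common use of negation is to invent a value only when none is known. An
outer join, for instance, behaves like the rules
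\begin{align*}
\rel{Parent}(c,x) &\gets \rel{Child}(c)\land\rel{Mother}(c,x)\\
\rel{Parent}(c,f(c)) &\gets \rel{Child}(c)\land\neg\exists x\,\rel{Mother}(c,x).
\end{align*}
Here the negation keeps the result small and has no effect on the schema
mapping. Similar rules can occur in ontology-based data access, where
mapping assertions combine SQL queries with terms that build identifiers
\cite{obda}.

Data exchange systems use negation for the same purpose in a systematic
way. A set of source-to-target tgds can be compiled into SQL queries with
Skolem terms and negation that produce the core of the universal solutions
\cite{laconic,core}, in general with the help of an order. Our theorem goes
in the opposite direction. It starts from an arbitrary order-free program
and recovers a plain SO-tgd whenever there is an equivalent one.

Finally, one may try to replace the chase with target tgds by a fixed set
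of SQL queries. Corollary~\ref{cor:target} limits what order-free relational
calculus can achieve here. If it can construct the universal solutions, then
conjunctive queries can already construct them up to homomorphic
equivalence.

\section{Preliminaries}
\label{sec:prelim}

Our terminology follows \cite{bntv}.

\subsection{Databases and structures}

Fix an infinite set $\dom$ of constants, a source schema $\schema S$ and a
disjoint target schema $\schema T$. Relation names have positive arity. An
\emph{instance} is a finite set of facts, and $\adom I$ is the set of
constants that occur in $I$. An \emph{extended instance} may also contain
\emph{oids}, which are terms $f(a_1,\dots,a_k)$ with constants $a_i$ and
$k\geq0$.

A \emph{structure} is an instance together with a finite, possibly empty,
universe that includes its active domain. An instance $I$ is regarded as a
structure with universe $\adom I$. Substructures are always induced. A
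\emph{homomorphism} $h:A\to B$ is a map between the universes that sends
facts to facts; it need not fix any constant. When we construct new
elements, such as pairs, we identify them with fresh constants.

Let $J$ and $J'$ be extended instances and let $h$ be a map from constants
to constants. We write $J\to_h J'$ if some map sends the facts of $J$ to
facts of $J'$ and agrees with $h$ on the constants of $J$. Oids may be sent
to oids or to constants. If $h$ is the identity, we write $J\to J'$. We
write $J\rightleftarrows J'$ if $J\to J'$ and $J'\to J$.

\subsection{First-order programs}

\begin{definition}
A \emph{rule} has the form $H(\bar x)\gets\varphi(\bar x)$, where $\bar x$
is a list of variables and
\begin{itemize}
\item $\varphi$ is a first-order formula over $\schema S$, with equality
and without constants, whose free variables are in $\bar x$;
\item $H$ is an atom over $\schema T$, each argument of which is a variable
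from $\bar x$ or a function symbol applied to variables from $\bar x$.
\end{itemize}
A \emph{first-order program} $P$ is a finite set of rules, which may share
function symbols. Its result on a structure $A$ is the extended instance
\[
P(A)=\{H(\bar a)\mid (H\gets\varphi)\in P,\ \bar a\text{ in }A,\
A\models\varphi(\bar a)\}.
\]
The program is \emph{positive} if every rule is an oCQ, that is, its body is
a conjunction of relational atoms in which all of $\bar x$ occurs.
\end{definition}

On instances, this is the active-domain semantics. We allow nullary
function symbols and empty conjunctions.

\begin{definition}
A program $P$ is \emph{preserved under homomorphisms} if $P(I)\to_h P(I')$
for all source instances $I,I'$ and every homomorphism $h:I\to I'$.
\end{definition}

A positive program is preserved under homomorphisms, as one sees by applying
$h$ inside the terms.

\subsection{Programs as schema mappings}

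A \emph{schema mapping} is a set of pairs $(I,J)$ of a source and a target
instance. A program $P$ with rules $H_i\gets\varphi_i$ and function symbols
$\bar f$ defines the mapping $\M_P$ of all pairs satisfying
\[
\exists\bar f\,\bigwedge_i\forall\bar x_i\,(\varphi_i\to H_i).
\]
The variables range over $\adom I$, and the functions take values in $\dom$.
For positive $P$, these sentences are the \emph{plain SO-tgds}, with the
above convention on nullary symbols and empty bodies. Two programs are
\emph{logically equivalent} if they define the same mapping.

\begin{lemma}\label{lem:chase}
We have $(I,J)\in\M_P$ if and only if $P(I)\to J$. Programs $P$ and $P'$ are
logically equivalent if and only if $P(I)\rightleftarrows P'(I)$ for every
instance $I$.
\end{lemma}
\begin{proof}
Terms are not nested, so choosing the functions amounts to choosing a value
for each oid of $P(I)$. This gives the first claim, and the if-direction of
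the second follows by composition. For the other direction, let $J$ be
$P'(I)$ with its oids replaced by distinct constants outside $\adom I$. Then
$(I,J)\in\M_{P'}=\M_P$, so $P(I)\to J$ and hence $P(I)\to P'(I)$. By
symmetry, also $P'(I)\to P(I)$.
\end{proof}

\begin{example}
The two programs of the Introduction are logically equivalent. In one
direction, send $f(a,b)$ and $g(a,b)$ to $p(a,b)$ and $p(b,a)$ if $a\neq b$,
and to $l(a)$ and $r(a)$ if $a=b$. In the other direction, choose one fact
$\rel{Cable}(a,b)$ for each connection and invert this assignment.
\end{example}

\subsection{Comparison with ILOG}

A constant-free nonrecursive ILOG program with negation \cite{ilog} may use
intermediate relations, and hence nested terms. Unfolding these relations
and introducing one function symbol for each shape of nested term gives a
first-order program. Its result is \emph{oid-isomorphic} to the original
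one, that is, equal up to a bijective renaming of oids. In logical terms,
first-order programs are many-sorted first-order interpretations, of any
dimension, that may also copy input elements to the output.

\section{Characterization of preservation under homomorphisms}
\label{sec:main}

We remove negation in two stages. The first stage leaves only Boolean
combinations of existential positive formulas in the bodies. The second
stage removes the remaining negations.

It is convenient to work with structures. Relativize all free and bound
variables of the given program to the active domain. This does not change
its results on instances, and makes its result on a structure depend only on
the facts. If the program is preserved under homomorphisms, it now satisfies
$P(A)\to_h P(B)$ for all homomorphisms $h:A\to B$ of \emph{structures}. In
this section we call a program with the latter property \emph{preserved}.
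We write $P\equiv P'$ if $P(A)\rightleftarrows P'(A)$ for all structures
$A$. If $P$ is preserved and $P\equiv P'$, then $P'$ is preserved too.

\subsection{Attaching gadgets}

A formula is \emph{existential positive} if it is built from relational
atoms, equalities, true and false using $\land$, $\lor$ and $\exists$. A
formula has \emph{level $0$} if it is a Boolean combination of existential
positive formulas. It has \emph{level $d+1$} if it is a Boolean combination
of formulas $\exists\bar y\,\varphi$, with $\varphi$ of level $d$ and
$\bar y$ possibly empty. Every first-order formula can be written as a
formula of some level.

We enlarge the input by attaching small structures that fold back onto it.
This idea comes from Rossman \cite{rossman}. We use a version that can itself
be described by positive formulas, so that it can be composed with a program.

Fix a number $m$. A \emph{gadget} is a triple $g=(U,D,j)$, where $U$ is a
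structure over $\schema S$ with universe $\{1,\dots,p\}$ for some
$0\leq p\leq m$, the set $D$ is a subset of this universe, and
$j\in\{0,\dots,m\}$ is an \emph{index}. An \emph{attachment} to a structure
$A$ is a pair $(g,h)$ where $h:U\to A$ is a homomorphism.

\begin{definition}
The structure $W(A)$ extends $A$ as follows. For every attachment $(g,h)$,
add a \emph{new} element $(g,h,u)$ for each $u\in U-D$, and add the images of
the facts of $U$ under the map
\[
u\mapsto\begin{cases}h(u)&\text{if }u\in D,\\
(g,h,u)&\text{otherwise.}\end{cases}
\]
The elements of $A$ are called \emph{old}. The map $\rho:W(A)\to A$ fixes the
old elements and sends $(g,h,u)$ to $h(u)$.
\end{definition}

Both $\rho$ and the inclusion of $A$ in $W(A)$ are homomorphisms.

Each element of $W(A)$ is determined by its \emph{sort} and its \emph{code}.
An old element $a$ has sort $\old$ and code $(a)$. A new element $(g,h,u)$
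has sort $(g,u)$ and code $(h(1),\dots,h(p))$. There are finitely many sorts,
and they do not depend on $A$. The codes of sort $s$ are defined in $A$ by a
conjunction of atoms $\delta_s$. The value $\rho(z)$ occurs in the code of
$z$ at a position determined by the sort of $z$.

Let $\varphi(x_1,\dots,x_n)$ be a formula and $\bar s$ a tuple of $n$ sorts.
A \emph{translation} of $\varphi$ for $\bar s$ is a formula
$\varphi^{\bar s}$ such that
\[
W(A)\models\varphi(z_1,\dots,z_n)\iff
A\models\varphi^{\bar s}(\bar c_1,\dots,\bar c_n)
\]
for every $A$ and all elements $z_i$ of sort $s_i$ with code $\bar c_i$.

\begin{lemma}[Positive formulas]\label{lem:positive}
Existential positive formulas have existential positive translations.
\end{lemma}
\begin{proof}
Two elements are equal if and only if their sorts and codes are equal. A
fact $R(\bar z)$ holds in $W(A)$ if and only if it is a fact of $A$, or it is
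the image of a fact of $U$ for some attachment $(g,h)$. There are finitely
many choices of $g$ and of a fact of $U$ that fit the sorts of $\bar z$. For
each of them, we quantify existentially over the values of $h$, state that $h$
is a homomorphism, and equate the codes of $\bar z$ with the appropriate values
of $h$. Translation commutes with the connectives, and for a quantifier we take
\begin{equation}\label{eq:exists}
(\exists y\,\varphi)^{\bar s}=
\bigvee_{s}\exists\bar v\,\bigl(\delta_s(\bar v)\land\varphi^{\bar s s}\bigr).
\end{equation}
All formulas obtained in this way are existential positive.
\end{proof}

The next lemma is the key step of the first stage. The codes of a tuple
$\bar z$ may together have many more than $m$ entries. But a witness for the
formula below needs to be adjacent only to elements that are explicitly
mentioned, so gadgets of size $m$ suffice.

\begin{lemma}[One quantifier block]\label{lem:block}
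Let $\psi(\bar x)=\exists\bar y\,(\alpha\land\neg\beta)$, where $\alpha$ is a
conjunction of relational atoms and equalities, $\beta$ is existential
positive, and $|\bar x|+|\bar y|\leq m$. Then $\psi$ has translations of
level $0$.
\end{lemma}
\begin{proof}
Fix sorts $\bar s$ for $\bar x$, and an index $j$ that occurs in none of them.
For a tuple $\bar z$ of these sorts, let $N$ consist of
\begin{itemize}
\item all entries of the codes of $\bar z$, and
\item all elements $(g,h,u')$ such that some $z_i$ has the form $(g,h,u)$.
\end{itemize}
Then $\bar z$ lies in $N$. Moreover, a fact of $W(A)$ that contains a new
element of $N$ lies entirely in $N$. Each element of $N$ has a \emph{name},
which is either a position in the codes or a pair $(i,u')$. The set of names
depends only on $\bar s$.

A \emph{plan} consists of a gadget $g=(U,D,j)$ with the fixed index $j$, a
position in the codes for each $d\in D$, and, for each variable of $\bar y$,
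either a name or an element of $U-D$. There are finitely many plans. Suppose
that a homomorphism $h:U\to A$ sends each $d\in D$ to the entry at its
position. Reading each name as the element it denotes, and each $u\in U-D$ as
$(g,h,u)$, we get a tuple of values for $\bar y$. We say that this tuple
\emph{follows} the plan.

\smallskip\noindent
\emph{Claim 1. If $W(A)\models\psi(\bar z)$, then some witness for $\bar y$
follows a plan.}

Let $\bar w$ be any witness. Let $O$ be the set of entries of $\bar w$ outside
$N$, and let $D_0$ be the set of old elements of $N$ that occur in
$\bar z\bar w$. The substructure $U_0$ of $W(A)$ on $O\cup D_0$ has at most $m$
elements. Take an isomorphism $\lambda:U\to U_0$ from a structure with
universe $\{1,\dots,p\}$, and put
\[
D=\lambda^{-1}(D_0),\qquad g=(U,D,j),\qquad h=\rho\circ\lambda.
\]
For $d\in D$, the element $h(d)=\lambda(d)$ is an entry of the codes. Obtain
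$\bar w'$ from $\bar w$ by replacing each $\lambda(u)\in O$ with $(g,h,u)$. Then
$\bar w'$ follows a plan.

We check $\alpha(\bar z,\bar w')$. The replacement preserves equalities, and it
does not affect facts without an entry in $O$. A fact of
$\alpha(\bar z,\bar w)$ with an entry in $O$ contains no new element of $N$.
Hence it is a fact of $U_0$, and the replacement turns it into one of the
facts added for $(g,h)$.

Now consider the map that sends $(g,h,u)$ to $\lambda(u)$ for each $u\in U-D$
and fixes all other elements. It sends the facts added for $(g,h)$ to facts of
$U_0$, and it fixes all other facts. So it is an endomorphism of $W(A)$. It
fixes $N$ by the choice of $j$, and thus sends $\bar z\bar w'$ to
$\bar z\bar w$. Since $\beta$ is existential positive and fails for
$\bar z\bar w$, it fails for $\bar z\bar w'$. This proves the claim.

\smallskip\noindent
\emph{Claim 2. If $\bar w$ and $\bar w'$ follow the same plan, then
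$\bar z\bar w$ and $\bar z\bar w'$ satisfy the same formulas in $W(A)$.}

The two tuples come from homomorphisms $h$ and $h'$ that agree on $D$.
Exchanging $(g,h,u)$ with $(g,h',u)$ for all $u\in U-D$ is therefore an
automorphism of $W(A)$. It fixes $N$ and sends $\bar w$ to $\bar w'$, which
proves the claim.

\smallskip
Let $\pi$ be a plan and let $\chi(\bar x,\bar y)$ be existential positive. The
statement that $\chi(\bar z,\bar w)$ holds for some $\bar w$ following $\pi$ can
be expressed by an existential positive formula $\chi_\pi$ about the codes of
$\bar z$. To write it, quantify over the values of $h$, state that $h$ is a
homomorphism with the prescribed values on $D$, and apply
Lemma~\ref{lem:positive} to $\chi$. This is possible because the plan fixes the
sorts of $\bar w$, and the codes of $\bar w$ consist of values of $h$ and entries
of the codes of $\bar z$. By the two claims,
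\[
\bigvee_\pi(\alpha_\pi\land\neg\beta_\pi)
\]
is a translation of $\psi$.
\end{proof}

\subsection{A normal form for preserved programs}

\begin{lemma}[Lowering the level]\label{lem:level}
Let $\varphi$ have level $d+1$. For all $m$ above a bound computable from
$\varphi$, one can compute translations of $\varphi$ of level $d$.
\end{lemma}
\begin{proof}
We use induction on $d$. It suffices to treat
$\varphi=\exists\bar y\,\varphi'$ with $\varphi'$ of level $d$.

For $d=0$, write $\varphi'$ as a disjunction of formulas
$\alpha'\land\neg\beta$ with $\alpha'$ and $\beta$ existential positive. Write
each $\alpha'$ as a disjunction of existentially quantified conjunctions, and
move its quantifiers to the front. Then $\varphi$ becomes a disjunction of
formulas to which Lemma~\ref{lem:block} applies, once $m$ is large enough.

For $d>0$, the induction hypothesis gives translations of $\varphi'$ of level
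$d-1$. Applying (\ref{eq:exists}) to the whole block $\bar y$ gives translations
of $\varphi$ of level $d$.
\end{proof}

\begin{proposition}\label{prop:normal}
From a preserved program $P$ one can compute a program $P_0\equiv P$ whose
bodies have level $0$.
\end{proposition}
\begin{proof}
Suppose that the bodies of $P$ have level $d+1$, and choose $m$ large enough for
all of them. We construct $P'\equiv P$ with bodies of level $d$. Since $P'$ is
again preserved, the step can be repeated.

For every rule $H\gets\varphi$ of $P$ with variables $x_1,\dots,x_n$, and every
tuple $\bar s$ of $n$ sorts, $P'$ has the rule
\[
H^{\bar s}\gets\delta_{s_1}(\bar v_1)\land\dots\land\delta_{s_n}(\bar v_n)
\land\varphi^{\bar s}(\bar v_1,\dots,\bar v_n).
\]
The head $H^{\bar s}$ is obtained from $H$ as follows. An argument $x_i$ becomes
the variable of $\bar v_i$ at the position that holds the value of $\rho$. An
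argument $f(x_{i_1},\dots,x_{i_k})$ becomes
$f_{s_{i_1}\dots s_{i_k}}(\bar v_{i_1},\dots,\bar v_{i_k})$, with a new function
symbol.

Thus $P'(A)$ arises from $P(W(A))$ by renaming the oids bijectively and
applying $\rho$ to those arguments that are constants. Preservation under the
inclusion of $A$ in $W(A)$ gives
\[
P(A)\to P(W(A))\to_\rho P'(A),
\]
and hence $P(A)\to P'(A)$, because $\rho$ fixes $A$. Preservation under $\rho$
gives a map witnessing $P(W(A))\to_\rho P(A)$. Use the same values for the
renamed oids, and the identity on constants. This shows $P'(A)\to P(A)$.
\end{proof}

\subsection{Types and the Ramsey property}

Fix a number $t\geq1$ that bounds the arities in $\schema S$. A
\emph{$t$-formula} is a conjunction of relational atoms, possibly preceded by
existential quantifiers, in which at most $t$ variables occur, free or bound.
Up to renaming variables and repeating atoms, there are finitely many. A
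\emph{$t$-sentence} is a $t$-formula without free variables.

An \emph{ordered structure} is a structure over $\schema S$ with a linear order
$<$ on its universe. The order does not occur in $t$-formulas.

\begin{definition}
The \emph{type} of a tuple $(a_1,\dots,a_n)$ in an ordered structure is the set
of all $t$-formulas with free variables among $x_1,\dots,x_n$, and all formulas
$x_i=x_j$ and $x_i<x_j$, that are true of the tuple.
\end{definition}

A type determines the $t$-sentences true in the structure. It also determines
the type of every tuple $(a_{i_1},\dots,a_{i_k})$ formed from the entries. For
each $n$ there are finitely many types, and they can be listed effectively.
Indeed, a tuple keeps its type in the substructure that consists of its
entries and witnesses for each $t$-formula in the type, and the size of this
substructure has a computable bound.

Let $L$ be the schema with the symbol $<$ and an $n$-ary symbol $R_\beta$ for
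each $t$-formula $\beta$ whose free variables are $x_1,\dots,x_n$, where
$n\geq1$. An ordered structure $B$ gives an $L$-structure $B^*$ with the same
universe and order, in which $R_\beta$ is the relation defined by $\beta$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $B_1$ and $B_2$ be ordered structures that satisfy the same $t$-sentences.
Suppose that $B_1^*$ and $B_2^*$ induce the same structure on the intersection
$E$ of their universes. Let $B$ be the union of $B_1$ and $B_2$, with a linear
order extending both orders. Then every tuple of $B_i$ has the same type in
$B$ as in $B_i$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to show that a $t$-formula $\beta$ that holds in $B$ of
a tuple from $B_1$ also holds in $B_1$. Fix a satisfying assignment of all its
variables, and let $Y$ be the set of variables sent outside $B_1$. Let $\gamma$
be the conjunction of those atoms of $\beta$ that contain a variable from $Y$,
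with $Y$ existentially quantified. These atoms are sent to facts of $B_2$. So
$\gamma$ is a $t$-formula that holds in $B_2$, with its free variables, if any,
sent into $E$. By assumption, it holds in $B_1$ under the same values.

The other atoms of $\beta$ are sent to facts of $B_1$, since $B_1$ and $B_2$ have
the same facts on $E$. Reassigning $Y$ to witnesses for $\gamma$ in $B_1$
therefore satisfies $\beta$ in $B_1$.
\end{proof}

We recall some notions from \cite{hn}. A class $\K$ of finite $L$-structures is
\emph{Ramsey} if for all $E,F\in\K$ and all $r$ there is $C\in\K$ with the
following property: for every coloring of the copies of $E$ in $C$ with $r$
colors, there is a copy of $F$ in which all copies of $E$ have the same color.
The class has \emph{strong amalgamation} if any two members that agree on the
intersection of their universes are substructures of a common member.

A structure is \emph{irreducible} if any two distinct elements occur together
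in a fact. A structure $C$ has a \emph{$\K$-completion} if there is a
homomorphism from $C$ to a member of $\K$ that is an embedding on every
irreducible substructure of $C$.

Let $\R$ be the class of finite $L$-structures in which $<$ is a linear order.
It is Ramsey by the Ne\v{s}et\v{r}il--R\"odl theorem \cite{nr}. We use the
following special case of the theorem on locally finite subclasses of a Ramsey
class.

\begin{theorem}[\cite{hn}, Theorem~2.1 of the arXiv version]\label{thm:hn}
Let $\K\subseteq\R$ be closed under isomorphisms and substructures and have
strong amalgamation. Suppose there is a number $n$ such that a finite
$L$-structure has a $\K$-completion whenever it has an $\R$-completion and all
its substructures with at most $n$ elements have $\K$-completions. Then $\K$ is
Ramsey.
\end{theorem}

The next lemma is a variant of the results of \cite{hn} on classes with
forbidden homomorphisms. We derive it in the form that we need.

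\begin{lemma}[Colors depend on types]\label{lem:ramsey}
For every ordered structure $Z$ and all $k$ and $r$, there is an ordered
structure $B$ with the following property. For every coloring of the tuples of
length at most $k$ in $B$ with $r$ colors, there is a map $e:Z\to B$ that
preserves the types of all tuples, such that for $|\bar z|\leq k$ the color of
$e(\bar z)$ depends only on the length and type of $\bar z$.
\end{lemma}
\begin{proof}
Let $\Theta$ be the set of $t$-sentences true in $Z$. Let $\K$ consist of the
substructures of all $B^*$ such that the $t$-sentences true in $B$ are exactly
those of $\Theta$. This class has strong amalgamation. Indeed, given two
members, rename the remaining elements of the surrounding structures apart and
apply Lemma~\ref{lem:glue}.

We verify the other hypothesis of Theorem~\ref{thm:hn} with $n=t(t+q)$, where
$q$ bounds the number of distinct atoms in a $t$-formula. Let $C$ have an
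$\R$-completion, and let its substructures with at most $n$ elements have
$\K$-completions. The first assumption implies that $<$ is acyclic on $C$, and
linear on each irreducible substructure.

Build a structure $\hat C$ over $\schema S$, starting from the elements of $C$
and no facts. For each fact $R_\gamma(\bar d)$ of $C$, add the atoms of
$\gamma(\bar d)$, with fresh elements for the bound variables. Do the same for
each sentence in $\Theta$. Extend $<$ to a linear order on $\hat C$. The
inclusion of $C$ in $\hat C^*$ is a homomorphism. We show that it provides a
$\K$-completion.

Suppose that $\hat C\models\beta(\bar c)$ for a $t$-formula $\beta$, where
$\bar c$ is empty or lies in an irreducible substructure of $C$. A satisfying
assignment uses at most $t$ elements and $q$ facts. Each of these is an element
of $C$, or was added for a sentence in $\Theta$, or was added for a fact of $C$,
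which has at most $t$ entries. So there is a substructure $C'$ of $C$ with at
most $n$ elements, containing $\bar c$, such that $\beta(\bar c)$ already holds in
the part of $\hat C$ built from $C'$ and $\Theta$.

A $\K$-completion of $C'$ gives a homomorphism $g:C'\to B^*$, where the
$t$-sentences true in $B$ are those of $\Theta$. By the definition of $B^*$, the
map $g$ extends to a homomorphism from that part of $\hat C$ to $B$. Hence
$B\models\beta(g(\bar c))$. If $\beta$ is a sentence, this shows
$\beta\in\Theta$. Otherwise, the entries of $\bar c$ are linearly ordered in $C$,
so they form an irreducible substructure on which $g$ is an embedding. Then
$R_\beta(\bar c)$ holds in $C$. It follows that $\hat C^*\in\K$ and that the
inclusion is an embedding on irreducible substructures.

So $\K$ is Ramsey. Choose nonempty tuples $\bar z_1,\dots,\bar z_\ell$ in $Z$ that
represent all types of tuples of each length up to $k$, and let $E_i$ be the
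substructure of $Z^*$ on the entries of $\bar z_i$. Put $C_0=Z^*$, and let
$C_i\in\K$ be given by the Ramsey property for $E_i$, $C_{i-1}$ and $r$. Take $B$
as in the definition of $\K$, with $C_\ell$ a substructure of $B^*$.

As $E_i$ is linearly ordered, each copy of it contains a unique tuple
corresponding to $\bar z_i$. We give the copy the color of this tuple. Passing
successively to copies of $C_{\ell-1},\dots,C_0$, we find an embedding
$e:Z^*\to B^*$ in whose image the copies of each $E_i$ have a single color. Since
$Z$ and $B$ satisfy the same $t$-sentences, $e$ preserves types.
\end{proof}

\subsection{Characterization of preservation}

Let $P$ be a program with bodies of level $0$. Equalities that involve bound
variables can be eliminated from existential positive formulas. Hence, for
large enough $t$, each body is equivalent to a Boolean combination of
$t$-formulas and equalities between free variables. The truth of a body for a
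tuple then depends only on the $t$-formulas and equalities that the tuple
satisfies. In particular, it depends only on the type.

For a type $\tau$, let $\tau^+$ be the conjunction of its $t$-formulas and
equalities. The order is left out.

\begin{definition}
For each rule $H(\bar x)\gets\varphi(\bar x)$ of $P$, and each type $\tau$ of
tuples that satisfy $\varphi$, the program $P^+$ has the rule
\[
H^\tau(\bar x)\gets\tau^+(\bar x).
\]
Here $H^\tau$ is obtained from $H$ by replacing each term
$f(x_{i_1},\dots,x_{i_k})$ with $f_\kappa(x_{i_1},\dots,x_{i_k})$, where $\kappa$ is
the type of $(x_{i_1},\dots,x_{i_k})$ determined by $\tau$, and $f_\kappa$ is a new
function symbol.
\end{definition}

Thus $P^+$ does not test the negative information or the order in a type. It
records them in the function symbol, and creates separate objects for all
types whose positive part holds. We must show that these additional objects do
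no harm.

\begin{proposition}\label{prop:plus}
If $P$ is preserved and has bodies of level $0$, then $P^+\equiv P$.
\end{proposition}
\begin{proof}
Let $A$ be a structure. Order it arbitrarily, and send each oid $f(\bar a)$ to
$f_\kappa(\bar a)$, where $\kappa$ is the type of $\bar a$. This shows
$P(A)\to P^+(A)$.

For the converse, group the rules of $P^+$ by the set $\Theta$ of $t$-sentences
in their types. Different groups share no function symbols, so we may treat
each group separately. Fix $\Theta$. By Lemma~\ref{lem:glue}, applied to disjoint
structures, there is a single ordered structure $Z$ in which all types used in
this group occur.

Let $k$ bound the arities of the function symbols of $P$. As colors we take the
partial maps from pairs $(f,\bar a)$ to elements of $P(A)$, where $f$ is a
function symbol of $P$ and $\bar a$ is a tuple in $A$ whose length is the arity
of $f$. The number $r$ of colors depends only on $P$ and $A$. Let $B$ be given by
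Lemma~\ref{lem:ramsey} for $Z$, $k$ and $r$.

Form the direct product $A\times B$ over $\schema S$. For tuples $\bar a$ and
$\bar b$ of equal length, write $\bar a\otimes\bar b$ for the tuple of pairs
$(a_i,b_i)$. The projection $\pi:A\times B\to A$ is a homomorphism, so there is a
map $g$ witnessing
\[
P(A\times B)\to_\pi P(A).
\]
Color each tuple $\bar b$ of length at most $k$ in $B$ with the partial map
\[
(f,\bar a)\mapsto g\bigl(f(\bar a\otimes\bar b)\bigr),
\]
which is defined when $f(\bar a\otimes\bar b)$ is an oid of $P(A\times B)$. Let
$e:Z\to B$ be given by the lemma. Define $g^+$ as the identity on constants and by
\[
g^+\bigl(f_\kappa(\bar a)\bigr)=g\bigl(f(\bar a\otimes e(\bar z))\bigr),
\qquad\text{where $\bar z$ in $Z$ has type $\kappa$.}
\]
By the choice of $e$, neither the existence nor the value of the right-hand side
depends on $\bar z$.

Consider a fact $H^\tau(\bar a)$ produced by a rule in our group, derived from the
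rule $H\gets\varphi$ of $P$. Then $A\models\tau^+(\bar a)$. Take $\bar z$ of type
$\tau$ in $Z$ and put $\bar b=e(\bar z)$, which also has type $\tau$. A $t$-formula or
an equality holds in a product if and only if it holds in both factors. So the
$t$-formulas and equalities true of $\bar a\otimes\bar b$ are exactly those in
$\tau$. Consequently $A\times B\models\varphi(\bar a\otimes\bar b)$, and
$H(\bar a\otimes\bar b)$ is a fact of $P(A\times B)$. It follows that $g^+$ is
defined on all arguments of $H^\tau(\bar a)$, and
\[
g^+\bigl(H^\tau(\bar a)\bigr)=g\bigl(H(\bar a\otimes\bar b)\bigr)\in P(A).
\]
Together, the maps $g^+$ of the different groups show $P^+(A)\to P(A)$.
\end{proof}

The two stages combine to give the main result.

\begin{theorem}\label{thm:main}
For a first-order program $P$, the following are equivalent over finite
instances:
\begin{enumerate}
\item $P$ is preserved under homomorphisms;
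\item $P$ is logically equivalent to a positive program, that is, $\M_P$ is
defined by a plain SO-tgd.
\end{enumerate}
If these conditions hold, the positive program can be computed from $P$.
\end{theorem}
\begin{proof}
Positive programs are preserved under homomorphisms, so (2) implies (1) by
Lemma~\ref{lem:chase}.

Assume (1). Relativize $P$ to the active domain and apply
Propositions~\ref{prop:normal} and~\ref{prop:plus}. By Lemma~\ref{lem:chase}, we
obtain a logically equivalent program whose bodies are conjunctions of
$t$-formulas and equalities. In each rule, rename the bound variables apart and
make them variables of the rule. Eliminate the equalities by substitution. If a
variable now occurs in no body atom, it ranges over the active domain. In that
case replace the rule by one copy for each position of each source relation,
adding an atom with the variable in this position and fresh variables
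elsewhere. The result is a positive program with the same results on
instances. Every step is effective.
\end{proof}

\begin{remark}
The construction never changes which positions of a head hold function terms.
If every head of $P$ has exactly one such term, we therefore get a finite set of
single-function oCQs, the sifo CQs of \cite{bntv}, which may share function
symbols. If $P$ has no function symbols, we get unions of conjunctive queries.
This is Rossman's theorem, which we have not used. Nullary function symbols
appear only if $P$ has them, and empty bodies only if
$P(\emptyset)\neq\emptyset$.
\end{remark}

\section{Structural characterization of plain SO-tgds}
\label{sec:mappings}

\subsection{First-order universal solutions}

We recall the following notions from \cite{fkmp,tck}. Let $\M$ be a schema
mapping. If $(I,J)\in\M$, then $J$ is a \emph{solution} for $I$. An
\emph{$I$-homomorphism} from $J$ to $J'$ is a homomorphism that fixes
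$\adom I\cap\adom J$. A solution for $I$ is \emph{universal} if it has an
$I$-homomorphism to every solution for $I$.
\begin{itemize}
\item $\M$ is \emph{closed under target homomorphisms} if $J'$ is a solution for
$I$ whenever some solution for $I$ has an $I$-homomorphism to $J'$.
\item $\M$ \emph{reflects source homomorphisms} if, for every homomorphism
$h:I\to I'$, every universal solution $J$ for $I$ and every solution $J'$ for
$I'$, some homomorphism from $J$ to $J'$ agrees with $h$ on
$\adom I\cap\adom J$.
\end{itemize}

\begin{definition}
A mapping $\M$ has \emph{first-order universal solutions} if there is a
first-order program $P$ such that every source instance $I$ has a universal
solution $J_I$ obtained from $P(I)$ by replacing the oids with distinct constants
outside $\adom I$.
\end{definition}

This condition concerns the construction of one solution for each source. It
does not require membership in $\M$ to be first-order definable.

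\begin{theorem}\label{thm:char}
A schema mapping is definable by a plain SO-tgd if and only if it is closed
under target homomorphisms, reflects source homomorphisms, and has first-order
universal solutions.
\end{theorem}

\paragraph{Proof of sufficiency.}
Let $\M$ have the three properties, with $P$ and $J_I$ as in the definition. By
universality and closure, $(I,J)\in\M$ if and only if $J_I$ has an
$I$-homomorphism to $J$. The latter means $P(I)\to J$, so $\M=\M_P$ by
Lemma~\ref{lem:chase}. For a homomorphism $h:I\to I'$, reflection applied to $J_I$
and $J_{I'}$ gives $P(I)\to_h P(I')$. Now Theorem~\ref{thm:main} applies.

\paragraph{Proof of necessity.}
Let $\M=\M_P$ with $P$ positive. Lemma~\ref{lem:chase} shows that $\M$ is closed
under target homomorphisms and that $P$ computes universal solutions $J_I$. Given
$h$, $J$ and $J'$ as in the definition of reflection, compose an $I$-homomorphism
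from $J$ to $J_I$, the map from $J_I$ to $J_{I'}$ given by $P(I)\to_h P(I')$, and an
$I'$-homomorphism from $J_{I'}$ to $J'$. \qed

\subsection{Target dependencies}

A \emph{tgd} is a sentence $\forall\bar x\,(\alpha\to\exists\bar y\,\beta)$, where
$\alpha$ and $\beta$ are conjunctions of relational atoms without constants and
$\beta$ is over $\schema T$. It is \emph{source-to-target} if $\alpha$ is over
$\schema S$, and a \emph{target tgd} if $\alpha$ is over $\schema T$. Mappings with
target tgds need not be closed under target homomorphisms, but
Theorem~\ref{thm:main} still applies to their universal solutions. Recall that
the \emph{certain answers} to a query on $I$ are the tuples returned in every
solution for $I$.

\begin{corollary}\label{cor:target}
Let $\M$ be defined by source-to-target tgds and target tgds. If $\M$ has
first-order universal solutions, then a positive program computes these
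solutions up to homomorphic equivalence. In particular, some plain SO-tgd gives
the same certain answers as $\M$ for all conjunctive queries and all source
instances.
\end{corollary}
\begin{proof}
Let $P$ compute the universal solutions $J_I$, and let $h:I\to I'$ be a
homomorphism. Let $V$ be the union of $\adom I$ and a fresh copy of
$\adom{J_{I'}}$. Let $p$ be the map on $V$ that agrees with $h$ on $\adom I$ and
sends each copy to its original. Let $J$ consist of all target facts over $V$
whose image under $p$ is in $J_{I'}$.

Then $J$ is a solution for $I$. Indeed, $p$ sends a matching of the premise of a
tgd in $I$ or $J$ to a matching in $I'$ or $J_{I'}$. The conclusion has witnesses in
$J_{I'}$, and their copies are witnesses in $J$. So $J_I$ has an $I$-homomorphism to
$J$, and composing it with $p$ gives $P(I)\to_h P(I')$.

By Theorem~\ref{thm:main}, there is a positive program $Q$ with
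$Q(I)\rightleftarrows P(I)$ for all $I$. The certain answers to a conjunctive
query are its answers over $\adom I$ in any universal solution \cite{fkmp}, so
they are the same for $\M$ and $\M_Q$.
\end{proof}

\subsection{Programs with a linear order}

The order in Section~\ref{sec:main} was only a device of the proof. We now show
that it matters whether the rule bodies can refer to an order.

\begin{theorem}\label{thm:order}
There is a program $P$, with first-order bodies that use a linear order on the
active domain, such that
\begin{enumerate}
\item up to oid-isomorphism, $P(I)$ does not depend on the order;
\item $P(I)\to_h P(I')$ for every homomorphism $h:I\to I'$, whether or not $h$
respects the orders;
\item no first-order program $Q$ without order satisfies
$Q(I)\rightleftarrows P(I)$ for all $I$. In particular, $P$ is not logically
equivalent to a plain SO-tgd.
\end{enumerate}
\end{theorem}
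\begin{proof}
The source has one binary relation $E$. The target has unary relations
$\rel{Start}$ and $\rel{End}$ and a $4$-ary relation $\rel{Step}$. All output
elements will be oids.

For $m\geq1$, let $C_m(I)$ consist of the following facts, for all $E(a,b)\in I$
and $1\leq i\leq m$:
\begin{gather*}
\rel{Start}(e(m,a,b,0)),\qquad\rel{End}(e(m,a,b,m)),\\
\rel{Step}\bigl(e(m,a,b,i-1),\,v(m,a,i),\,v(m,b,i),\,e(m,a,b,i)\bigr).
\end{gather*}
Let $K$ have two elements $0$ and $1$, the facts $\rel{Start}(0)$ and
$\rel{End}(1)$, and all facts $\rel{Step}(p,x,y,q)$ with $q=\max(p,|x-y|)$. A
homomorphism from $C_m(I)$ to $K$ assigns $m$ bits to each vertex so that the two
ends of every edge differ in some bit, and every such assignment extends to a
homomorphism. Thus $C_m(I)\to K$ if and only if $I$ is $2^m$-colorable.

If $I$ has a loop $E(a,a)$, let $P(I)$ be a single oid with all three possible
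facts. Otherwise, let $P(I)$ be the disjoint union of $K$ and all $C_m(I)$ with
$1\leq m<n$, where $n=|\adom I|$. The order identifies $\adom I$ with
$\{0,\dots,n-1\}$, and makes zero, successor and comparison first-order
definable. Hence $P$ can be written as a program, and (1) holds.

For (2), the claim is clear if $I'$ has a loop. Otherwise $I$ has no loop either.
We map $K$ to itself, and $h$ induces a map from $C_m(I)$ to $C_m(I')$. If
$m<|\adom{I'}|$, then $C_m(I')$ is part of $P(I')$. If not, then $I'$ is
$2^m$-colorable and $C_m(I')\to K$.

For (3), suppose that $Q$ exists. Let $I_n$ be the complete directed graph without
loops on $n\geq3$ vertices, and write $C_m$ for $C_m(I_n)$. Call two elements
adjacent if they occur in a common fact. Then each $C_m$ is connected. Moreover,
$C_m\to C_{m'}$ implies $m=m'$, because the last argument of $e$ is $0$ at
$\rel{Start}$, increases by one with every $\rel{Step}$, and is $m'$ at $\rel{End}$.

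For each $m\geq1$ with $2^m<n$, choose a connected component $X_m$ of $Q(I_n)$ with
$C_m\to X_m$. In turn, $X_m$ maps into $K$ or into some $C_{m'}$. The first case is
impossible, since $I_n$ is not $2^m$-colorable. In the second case $m'=m$. Hence
$X_m\rightleftarrows C_m$, and the components $X_m$ are pairwise nonisomorphic.
Their number is unbounded as $n$ grows.

On the other hand, every permutation of $\adom{I_n}$ induces an automorphism of
$Q(I_n)$. The orbit of an oid under these automorphisms is determined by its
function symbol and the equalities among its arguments. So the number of
orbits, and with it the number of nonisomorphic components, is bounded
independently of $n$. This is a contradiction.
\end{proof}

\begin{remark}
The mapping $\{(I,J)\mid P(I)\to J\}$ of this program is closed under target
homomorphisms, reflects source homomorphisms, and has universal solutions
computable in polynomial time. It also allows for conjunctive query rewriting
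\cite{tck}, meaning that the certain answers to each conjunctive query are defined
by a union of conjunctive queries over the source.

To see the last claim, note that non-Boolean queries have no certain answers.
If a Boolean query with $s\geq1$ atoms holds in $P(I)$, then it holds in $P(I_0)$
for some $I_0\subseteq I$ with at most $s$ facts. Take for $I_0$ a loop if there is
one, and otherwise the edges used by the matching; the proof of (2) shows that
$C_m(I_0)\to P(I_0)$ for all $m$. By (2), the finitely many such $I_0$, up to
isomorphism, give the rewriting.

Hence polynomial-time universal solutions together with conjunctive query
rewriting cannot replace the third condition of Theorem~\ref{thm:char}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Preservation under homomorphisms is undecidable for first-order programs, by
Trakhtenbrot's theorem. Indeed, for a sentence $\varphi$ and a fresh unary
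relation $U$, the rule $T(f())\gets\varphi\land\neg\exists x\,U(x)$ is preserved if
and only if $\varphi$ holds in no instance. Theorem~\ref{thm:main} shows that plain
SO-tgds are an effective syntax for this undecidable class. We end with related
work and the limits of the result.

\paragraph{Preservation theorems}
Before Rossman's theorem \cite{rossman}, Feder and Vardi \cite{fv} had eliminated
negation from homomorphism-closed queries in several existential languages. Those
results concern sentences, or queries that return input elements.
Lemma~\ref{lem:block} builds on Rossman's use of finite extensions that retract
onto the input. It controls the formulas true of all tuples, including tuples of
added elements, which we need because a program may build its objects from
those elements. Rossman later gave a second proof through lower bounds for
$\mathrm{AC}^0$ \cite{rossman2}. The program of Theorem~\ref{thm:order} can be
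evaluated in $\mathrm{AC}^0$, so this complexity bound alone cannot yield
Theorem~\ref{thm:main}.

\paragraph{Ramsey methods}
Making a map depend only on ordered types is the method of canonical functions
of Bodirsky, Pinsker and Tsankov \cite{bpt}. Klin et al.\ \cite{kkot} use the same
principle for maps from definable structures to finite ones. Bodirsky,
Madelaine and Mottet \cite{bmm} combine it with the Ramsey classes of \cite{hn}. In
Proposition~\ref{prop:plus}, the product $A\times B$ moves all dependence on the
input into the colors. This is why one finite set of types serves for all inputs.

\paragraph{Oid-equivalence}
Logical equivalence cannot be replaced in Theorem~\ref{thm:main} by the
oid-equivalence of \cite{bntv}, which asks for oid-isomorphic results. The program
\[
T(f(x,y))\gets S(x)\land S(y)\land x\neq y,\qquad T(g())\gets S(x)
\]
is preserved under homomorphisms, and creates $n^2-n+1$ oids from $n\geq1$
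elements. A positive program over $S$ creates at least $n^2$ oids if one of its
terms contains two distinct variables, and $O(n)$ oids otherwise. We do not have
a characterization of the programs that are oid-equivalent to positive ones.

\paragraph{Size and arity}
Our construction gives no elementary bound on the size of the positive program.
It also increases the arity of the function symbols, since
Proposition~\ref{prop:normal} replaces elements by their codes. For bodies of
level $0$ that step is not needed, and the arity is unchanged. We leave open
whether the arity can always be kept.

\paragraph{Source constraints}
The proof evaluates the program on $W(A)$ and on $A\times B$, and these structures
may violate keys that hold in $A$. Our results therefore do not cover programs
that are preserved only between instances satisfying given keys. Likewise,
Corollary~\ref{cor:target} does not cover equality-generating dependencies on the
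target.

\end{document}
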